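# Sustainable Implies Stabilizable, up to Closure, in Symmetrizable Age-Structured Competition Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harvesting only removes individuals, at a bounded rate, so an unstable community of competitors need not be recoverable from every initial state. This paper determines how much is lost by demanding stabilization rather than mere survival. The model has $n$ age-structured species, a symmetrizable interaction matrix (automatic for mutual competition on a tree), and a coexistence equilibrium with unsaturated input and stabilizable linearization. Any number of modes may be unstable, and possibly only one species is harvested. If some policy keeps all populations within fixed positive bounds for a long time $T$, the initial state is shown to be exponentially close, in $T$, to a state that can be steered to the equilibrium. One static, possibly discontinuous, full-state feedback makes all steerable states converge exponentially while respecting the constraints. Hence the closure of its region of attraction contains every state from which coexistence can be sustained at all. For competition with an invertible interaction matrix, if every constant admissible harvest has a coexistence equilibrium, these two sets coincide, and outside them the smallest population decays exponentially under every policy. Without symmetrizability, the inclusion can fail for three species.

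## 1 Introduction

Interacting populations with age structure are described by integro-partial differential equations (IPDEs) with positive states. When competition between species outweighs competition within them, coexistence is exponentially unstable and must be maintained by harvesting. Since harvesting is nonnegative and bounded, some initial populations may be beyond help.

The natural benchmark for a controller is therefore the set of states from which *some* policy keeps all species alive, in the spirit of viability theory [9]. Such a policy may be periodic or irregular and need never approach an equilibrium. The question is whether a feedback that regulates to one prescribed equilibrium can meet this benchmark.

**Feedback control related work.** Karafyllis and Krstić [2] stabilized one age-structured population by splitting its dynamics into an ordinary differential equation (ODE) and a stable integral delay equation (IDE). A predator–prey pair is treated in [3, 4]. The starting point of this paper is the work of Veil, Krstić, McNamee and Sawodny [1] on two competitors, one of which is harvested. Their backstepping law is global for the ODE if negative harvesting is allowed. For the IPDE with positive harvesting, it is guaranteed on a Lyapunov level set. They propose $n$-species models as the next problem. Bargo and Simporé [5] give a recursive backstepping design for cyclic competition among arbitrarily many species.

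For linear plants with bounded inputs, stabilization on the null controllable region is studied in [6]. For nonlinear ODEs, the closest result is that of Colonius and Du [7], see also [8]: under local accessibility, a hyperbolic chain control set with nonempty interior is the closure of a control set. That result concerns one chain control set and does not say that different persistent regimes can be connected. To the best of our knowledge, the comparison proved here is new even for $n$-species Lotka–Volterra ODEs.

**Contribution.** The target equilibrium is assumed throughout to have an unsaturated input and a stabilizable linearization. Let $\mathcal D$ be the set of states that can be steered to it asymptotically. Let $\mathcal P$ be the set of states from which all populations can be kept bounded and bounded away from zero.

- For every network, a static feedback has region of attraction exactly $\mathcal D$, with exponential convergence (Theorem 1).
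- For symmetrizable networks, $\mathcal D\subseteq\mathcal P\subseteq\overline{\mathcal D}$, with a quantitative finite-horizon version (Theorem 2, the main result). The interaction matrix may be singular, and the initial age profiles need not be close to equilibrium.
- If the network is also competitive, its matrix is invertible, and each constant admissible harvest has a coexistence equilibrium, then $\mathcal P=\overline{\mathcal D}$. Outside this set, the smallest population decays exponentially (Theorem 3).

Theorem 1 adapts the optimal control approach to Lyapunov functions and discontinuous feedback [13, 14]. The main new step is a global construction that connects an arbitrary surviving trajectory to the equilibrium. It uses an indefinite quadratic form along differences of solutions, a device known from [11, 12]. Here the form is supplied by the pseudoinverse of the symmetrized interaction matrix.

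**Table 1.** Related designs.

| Work | Species | Interaction | Result |
|---|---|---|---|
| [2] | 1 | – | Global stabilization |
| [3] | 2 | Predator–prey | Estimated region of attraction |
| [1] | 2 | Competition | Estimated region of attraction |
| [5] | $n$ | Cyclic | Recursive backstepping |
| Here | $n$ | Symmetrizable | Maximal region, dense in the sustainable set |

*Organization.* Section 2 presents the model and its transformation, and Section 3 constructs the feedback. Section 4 compares its region of attraction with the sustainable set. Section 5 contains examples and counterexamples.

## 2 Population Model

For $i=1,\dots,n$, consider

$$
\begin{aligned}
\dot x_i(a,t)+x_i'(a,t)&=-x_i(a,t)\Big[\mu_i(a)+\sum_{j=1}^n\int_0^A b_{ij}(\alpha)x_j(\alpha,t)\,d\alpha+(Bu(t))_i\Big],\\
x_i(0,t)&=\int_0^A k_i(a)x_i(a,t)\,da ,
\end{aligned}\tag{1}
$$

where the dot and the prime denote derivatives in time and in age $a\in[0,A]$. The mortality rates $\mu_i\ge0$, birth rates $k_i\ge0$, $k_i\not\equiv0$, and interaction kernels $b_{ij}$ are continuous. Initial profiles are continuous, positive and satisfy the boundary condition. Solutions are understood along characteristics.

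An input is *admissible* if it is measurable with values in a given compact convex set $U\subset\mathbb R^m$. The matrix $B\in\mathbb R^{n\times m}$ specifies which species are harvested. Harvesting only species $k$ corresponds to $B=e_k$ and $U=[0,u_{\max}]$. The network is *competitive* if all $b_{ij}\ge0$. Its graph joins $i\neq j$ when $b_{ij}\not\equiv0$.

### 2.1 Equilibrium

Let $\zeta_i$ be the Lotka–Sharpe growth rate, the unique real number for which $\tilde k_i(a)=k_i(a)e^{-\int_0^a(\zeta_i+\mu_i(s))ds}$ has integral one. The coexistence equilibria are the profiles

$$
x_i^*(a)=x_i^*(0)e^{-\int_0^a(\zeta_i+\mu_i(s))ds},\qquad x_i^*(0)>0,
$$

that satisfy

$$
\Lambda\mathbf 1+Bu^*=\zeta,\qquad \Lambda=(\lambda_{ij}),\quad \lambda_{ij}=\int_0^A b_{ij}(a)x_j^*(a)\,da .
$$

One of them is fixed as the target.

**Assumption 1 (Target).** The input $u^*$ is interior to $U$, and the pair $(-\Lambda,B)$ is stabilizable.

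**Assumption 2 (Symmetrizability).** $\Lambda=SW$, where $S$ is symmetric and $W=\operatorname{diag}(w_1,\dots,w_n)$ with all $w_i>0$.

Assumption 2 does not depend on the target, since changing the target only rescales the columns of $\Lambda$. It holds whenever the graph is a tree and $\lambda_{ij}\lambda_{ji}>0$ on its edges, because $w_i\lambda_{ij}=w_j\lambda_{ji}$ can then be solved edge by edge. This includes the model of [1]. It also holds on any graph for competition through resource overlap in the sense of MacArthur [10]. No definiteness is assumed. The number of exponentially unstable modes of $-\Lambda$ equals the number of negative eigenvalues of $S$.

The next observation, in the spirit of structural controllability [16], shows that one harvested species typically gives stabilizability.

**Proposition 1 (One harvested species).** *Let the network be competitive, connected and symmetrizable, and fix the off-diagonal entries of $\Lambda$. For every $k$, the pair $(\Lambda,e_k)$ is controllable for all $(\lambda_{11},\dots,\lambda_{nn})$ outside a proper algebraic set.*

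**Proof.** After a diagonal similarity, the off-diagonal part $N$ is symmetric and nonnegative. For distinct $d_i$ and small $\varepsilon$, consider the eigenvector of $\operatorname{diag}(d)+\varepsilon N$ near $e_j$. Its $k$th entry is $c_j(d)\varepsilon^r+O(\varepsilon^{r+1})$, where $r$ is the graph distance from $j$ to $k$ and

$$
c_j(d)=\sum_{j=i_0,\dots,i_r=k}\ \prod_{l=1}^r\frac{N_{i_li_{l-1}}}{d_j-d_{i_l}}
$$

is a sum over shortest paths. This rational function is positive when $d_j$ is the largest entry of $d$. Hence some $d$ makes all $c_j(d)$ nonzero. By the Hautus test, the diagonal $d/\varepsilon$ then gives controllability for small $\varepsilon$. The Kalman determinant is therefore a nonzero polynomial in the diagonal. $\square$

### 2.2 System Transformation

Let $\pi_i(a)=\int_a^Ak_i(s)e^{-\int_a^s(\zeta_i+\mu_i(l))dl}ds$. Let $\Psi$ be the set of $\psi\in C([-A,0];(-1,\infty)^n)$ such that, for each $i$,

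$$
\psi_i(0)=\int_0^A\tilde k_i(a)\psi_i(-a)\,da,\qquad \int_0^A\psi_i(-a)\int_a^A\tilde k_i(s)\,ds\,da=0 .
$$

Write $\psi_t=\psi(t+\cdot)$, $v=u-u^*$ and $U_0=U-u^*$. Exponentials of vectors are taken componentwise. The following result is from [2]. As in [1, 3], it applies species by species, since the interaction and harvest rates in (1) do not depend on $a$.

**Proposition 2 (System transformation).** *The relations*

$$
e^{\eta_i(t)}=\frac{\int_0^A\pi_i(a)x_i(a,t)\,da}{\int_0^A\pi_i(a)x_i^*(a)\,da},\qquad x_i(a,t)=x_i^*(a)e^{\eta_i(t)}\big(1+\psi_i(t-a)\big)
$$

*transform (1) into the following system on $\mathbb R^n\times\Psi$:*

$$
\dot\eta=-\Lambda(e^\eta-\mathbf 1)-\Delta(\psi_t)e^\eta-Bv,\qquad \psi_i(t)=\int_0^A\tilde k_i(a)\psi_i(t-a)\,da, \tag{2}
$$

*where $\Delta(\psi)_{ij}=\int_0^Ab_{ij}(a)x_j^*(a)\psi_j(-a)\,da$. There are $M\ge1$ and $\sigma>0$ such that*

$$
\|\psi_t\|_\infty\le Me^{-\sigma t}\|\psi_0\|_\infty. \tag{3}
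$$

By linearity and scaling, (3) also holds for differences of solutions of the IDE. Write $\chi=(\eta,\psi)$ and $\|\chi\|=|\eta|+\|\psi\|_\infty$. The *stabilizable* and *sustainable* sets are

$$
\begin{aligned}
\mathcal D&=\{\chi_0:\ \eta(t)\to0\text{ for some admissible input}\},\\
\mathcal P&=\{\chi_0:\ \textstyle\sup_{t\ge0}|\eta(t)|<\infty\text{ for some admissible input}\}.
\end{aligned}
$$

In the original variables, the first condition means that $x(\cdot,t)\to x^*$ uniformly. The second means that all densities stay between two positive constants.

Below, $C$ and $\kappa$ denote positive constants that may change from line to line.

## 3 Control Design

Only Assumption 1 is used in this section. Let $\operatorname{sat}$ be the Euclidean projection onto $U_0$, and define

$$
\ell(\eta)=\frac12\sum_{i=1}^n\sinh^2\eta_i,\qquad J=\int_0^\infty\Big(\ell(\eta)+\frac12|v|^2\Big)dt,\qquad V(\chi_0)=\inf J .
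$$

The infimum is over admissible inputs, with $J=\infty$ if the solution is not global. Set

$$
\Omega_c=\{\chi:\ V(\chi)\le c,\ \|\psi\|_\infty\le c\}.
$$

Since the input does not affect $\psi$, evaluating $V$ is an optimal control problem for an $n$-dimensional ODE.

**Lemma 1.** *If $\|\psi_0\|_\infty\le c$ and $J<\infty$, then $\eta(t)\to0$ and*

$$
\sup_{t\ge0}|\eta(t)|^2\le C\big(J+\|\psi_0\|_\infty^2\big),
$$

*where $C$ depends only on $c$. If $V(\chi_0)<\infty$, an optimal input exists.*

**Proof.** We have $|\eta|^2\le2\ell(\eta)$ and $|e^\eta-\mathbf 1|^2\le8\ell(\eta)$. Together with (2) and (3), this gives $\|\eta\|^2_{H^1(0,\infty)}\le C(J+\|\psi_0\|_\infty^2)$, which implies the first assertion.

Along a subsequence of a minimizing sequence, the inputs converge weakly in $L^2$ and the trajectories converge locally uniformly. The limit input is admissible because $U_0$ is closed and convex. The limit solves (2), which is affine in $v$, and it is optimal by lower semicontinuity. $\square$

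**Lemma 2.** *For every $c>0$ there are $\delta,C>0$ such that*

$$
V(\tilde\chi)\le V(\chi)+C\|\tilde\chi-\chi\|\qquad\text{if }\chi\in\Omega_c,\ \|\tilde\chi-\chi\|\le\delta,
$$

*and $V(\tilde\chi)\le C\|\tilde\chi\|^2$ if $\|\tilde\chi\|\le\delta$. Consequently, $\mathcal D=\{V<\infty\}$ is open, each $\Omega_c$ is closed, and $V$ is uniformly Lipschitz on balls of a fixed radius centered in $\Omega_c$.*

**Proof.** Choose $K$ such that $\Lambda_K=-\Lambda-BK$ is Hurwitz. Let $(\eta,v)$ be optimal from $\chi$, and put $d=\|\tilde\chi-\chi\|$. From $\tilde\chi$, apply $\tilde v=\operatorname{sat}(v+Kz)$, where $z=\tilde\eta-\eta$.

Let $U_0$ contain the ball of radius $r>0$ about zero. The vector $\tilde v-v-Kz$ has norm at most $|Kz|$, and it vanishes unless $|v|+|Kz|\ge r$. Its norm is therefore at most $|Kz|(|v|+|Kz|)/r$. As long as $|z|\le1$, it follows that

$$
|\dot z-\Lambda_Kz|\le C(\rho+|z|)|z|+Cde^{-\sigma t},\qquad \rho=|\eta|+|v|+e^{-\sigma t},
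$$

where $\int_0^\infty\rho^2dt\le C$. Let $\nu(z)$ be a quadratic Lyapunov function for $\Lambda_K$. While $|z|$ is below a threshold depending only on $c$, Young's inequality gives

$$
\dot\nu\le(-\kappa+C\rho^2)\nu+Cd^2e^{-2\sigma t}.
$$

For small $d$, Gronwall's lemma shows that the threshold is never reached and that $|z(t)|\le Cde^{-\kappa t}$. Since $|\tilde v-v|\le|Kz|$, the two costs differ by at most $Cd$. For $\chi=0$, the optimal pair is zero and the new cost is at most $Cd^2$.

A trajectory that tends to zero enters the ball where $V$ is finite, so $\mathcal D\subseteq\{V<\infty\}$. Lemma 1 gives the converse. The remaining statements follow from the first inequality, applied in both directions with $c+1$ in place of $c$. $\square$

**Lemma 3.** *Every optimal input is continuous after modification on a null set. If $V(\cdot,\psi_0)$ is differentiable at $\eta_0$, the optimal input is unique and $v(0)=\operatorname{sat}(B^\top\nabla_\eta V(\chi_0))$.*

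**Proof.** By dynamic programming, an optimal pair minimizes

$$
\int_0^T\Big(\ell(\eta)+\frac12|v|^2\Big)dt+V(\eta(T),\psi_T)
$$

for every $T$. The endpoint is free and the terminal cost is locally Lipschitz. The maximum principle [17, Theorem 6.2.1] therefore holds in normal form. It provides an absolutely continuous $p$ such that, almost everywhere on $[0,T]$,

$$
\dot p=\operatorname{diag}(e^\eta)\big(\Lambda+\Delta(\psi_t)\big)^\top p-\nabla\ell(\eta),\qquad v=\operatorname{sat}(B^\top p). \tag{4}
$$

This proves continuity.

At a point of differentiability, choose a $C^1$ function $\varphi$ that touches $V(\cdot,\psi_0)$ from below at $\eta_0$. The pair remains a local minimizer when the initial point is freed and $-\varphi(\eta(0))$ is added to the cost. Transversality then gives (4) with $p(0)=\nabla_\eta V(\chi_0)$. System (2), (4) is locally Lipschitz in $(\eta,p)$, so the optimal pair is unique. $\square$

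**The feedback law.** For each $\chi\in\mathcal D$, select any continuous optimal input $v_\chi$, and set

$$
u=F(\chi):=u^*+v_\chi(0). \tag{5}
$$

Put $F=u^*$ outside $\mathcal D$. By Lemma 3 and Rademacher's theorem,

$$
F(\eta,\psi)=u^*+\operatorname{sat}\big(B^\top\nabla_\eta V(\eta,\psi)\big)
$$

for every $\psi$ and almost every $\eta$ with $(\eta,\psi)\in\mathcal D$. A *closed-loop solution* is a solution of (2) whose input is measurable and satisfies (5) for almost every $t$.

**Theorem 1.** *Let Assumption 1 hold. The feedback (5) takes values in $U$, and:*

1. *a closed-loop solution exists from every $\chi_0\in\mathcal D$, and every maximal such solution is global and optimal;*
2. *for every $c$ there are $C,\kappa>0$ such that all closed-loop solutions from $\Omega_c$ satisfy*
$$\|\chi(t)\|\le Ce^{-\kappa t}\|\chi_0\|,\qquad t\ge0.$$

*Hence the equilibrium is locally exponentially stable and its region of attraction is exactly $\mathcal D$.*

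**Proof.** **Claim 1: Closed-loop solutions.** Follow $v_{\chi_0}$ up to a time $t>0$ and continue with $v_{\chi(t)}$. This input is optimal, so by Lemma 3 it has no jump at $t$. Thus $v_{\chi(t)}(0)=v_{\chi_0}(t)$, and the optimal trajectory is a closed-loop solution.

Conversely, take any closed-loop solution on a compact interval on which it lies in $\mathcal D$. Let $\eta^t$ be the trajectory generated by $v_{\chi(t)}$ from $\chi(t)$. Then

$$
V(\eta^t(h),\psi_{t+h})=V(\chi(t))-\int_0^h\Big(\ell(\eta^t)+\frac12|v_{\chi(t)}|^2\Big)ds .
$$

The difference $\eta(t+h)-\eta^t(h)$ is $O(h)$ uniformly in $t$. For almost every $t$ it is $o(h)$, since both curves leave $\eta(t)$ with the same velocity. By Lemma 2, $V(\chi(t))$ is Lipschitz in $t$, and

$$
\frac{d}{dt}V(\chi(t))=-\ell(\eta)-\frac12|v|^2\quad\text{almost everywhere.} \tag{6}
$$

A solution from $\Omega_c$ therefore stays in the closed set $\Omega_{Mc}\subset\mathcal D$, where $\eta$ is bounded. At any finite end time it has a limit in this set and can be continued. Integrating (6) shows that it is optimal.

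**Claim 2: Exponential estimate.** On $\Omega_{Mc}$ we have $V\le C\|\chi\|^2$. This follows from Lemma 2 near zero and from $V\le Mc$ elsewhere. Hence (6) gives $\dot V\le-\kappa V+C\|\psi_t\|_\infty^2$. By (3), after decreasing $\kappa$, we obtain $V(\chi(t))\le Ce^{-\kappa t}\|\chi_0\|^2$. Finally, Lemma 1 gives $|\eta(t)|^2\le C(V(\chi(t))+\|\psi_t\|_\infty^2)$.

The sets $\Omega_c$ are neighborhoods of zero and exhaust $\mathcal D$. No admissible input gives convergence from outside $\mathcal D$. $\square$

## 4 Stabilizability of Sustainable States

Theorem 1 attains $\mathcal D$ but does not say how large that set is. This section uses Assumption 2 to compare it with $\mathcal P$.

Let $P_+$, $P_-$ and $P_0$ be the orthogonal projections onto the positive, negative and null spectral subspaces of $S$. Let $Q$ be the pseudoinverse of $S$, so that $QS=I-P_0$, and put

$$
q(z)=\tfrac12z^\top Qz .
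$$

Along any curve satisfying $\dot z=-Sy+f$,

$$
\frac{d}{dt}q(z)=-z^\top y+(P_0z)^\top y+z^\top Qf,\qquad \frac{d}{dt}P_0z=P_0f. \tag{7}
$$

The boundary conditions

$$
P_+z(t_0)=0,\qquad (P_-+P_0)z(t_1)=0 \tag{8}
$$

ensure that $q(z(t_0))\le0\le q(z(t_1))$.

**Lemma 4.** *Let $D(t)$ be continuous and diagonal on $[t_0,t_1]$, with entries in $[d_-,d_+]\subset(0,\infty)$. For every $f\in L^2$, the equation $\dot z=-SD(t)z+f$ has a unique solution satisfying (8). Moreover, $\|z\|_{H^1}\le C\|f\|_{L^2}$, where $C$ depends only on $S$, $d_\pm$ and $t_1-t_0$.*

**Proof.** For any solution, (7) and (8) give $|P_0z(t)|\le\|f\|_{L^1}$ and

$$
d_-\|z\|_{L^2}^2\le\int_{t_0}^{t_1}\big(d_+|P_0z||z|+|Q||z||f|\big)dt\le C\|f\|_{L^2}\|z\|_{L^2}.
$$

The equation then gives the $H^1$ bound, and uniqueness follows. Since (8) imposes exactly $n$ linear conditions, uniqueness implies existence. $\square$

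One graph notion is needed [15]. Mark the species in a set $H$. Whenever a marked species has exactly one unmarked neighbor, mark that neighbor. The set $H$ is *zero forcing* if all species are eventually marked. Examples are one end of a chain and two adjacent species of a ring.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

1. *For every $R>0$ there are $T_*,C,\kappa>0$ with the following property. Suppose that $\|\psi_0\|_\infty\le R$, that $T\ge T_*$, and that some admissible input keeps $|\eta(t)|\le R$ on $[0,T]$ from $(\eta_0,\psi_0)$. Then there is $\tilde\eta_0$ such that*
$$(\tilde\eta_0,\psi_0)\in\mathcal D,\qquad|\tilde\eta_0-\eta_0|\le Ce^{-\kappa T}.$$
2. *The region of attraction of (5) satisfies*
$$\mathcal D\subseteq\mathcal P\subseteq\overline{\mathcal D}.$$
*In the original variables, $\overline{\mathcal D}$ is the same for all targets that satisfy Assumption 1.*
3. *Suppose that the network is competitive and that the columns of $B$ are $e_i$, $i\in H$, for a zero forcing set $H$. Then $\chi_0\in\mathcal D$ if and only if $\eta$ can be kept bounded by an admissible input that, on some time interval of positive length, stays at positive distance from $\partial U$.*

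Replacing $\eta_0$ by $\tilde\eta_0$ multiplies each initial age profile by a constant close to one. The shapes of the profiles are unchanged.

**Proof.** **Claim 1: Connecting a surviving trajectory to the equilibrium.** Let $(\bar\eta,\bar v)$ be the given pair on $[0,T]$. All constants depend only on $R$ and the system. Until the last step, they are also independent of the time $T_0$ chosen below.

*Step 1: A reference curve.* If $p\in\ker S$, then $p^\top\Lambda=0$. By stabilizability, $B^\top p\ne0$ unless $p=0$. Thus $P_0B$ maps onto $\ker S$. Since $U_0$ is a neighborhood of zero, there is $\theta\ge1$ such that, for each $|\xi|\le R$, some $v_\xi\in U_0$ satisfies $P_0Bv_\xi=P_0\xi/\theta$. With $\xi=\bar\eta(T)$, define

$$
(\gamma,v)(t)=\begin{cases}(\bar\eta(t),\bar v(t)),&t\le T,\\ \big((1-\tfrac{t-T}{\theta})\xi,\ v_\xi\big),&T<t\le T+\theta,\\(0,0),&t>T+\theta.\end{cases}
$$

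The input $v$ is admissible, and $\gamma$ is continuous with $|\gamma|\le R$. The curve $\eta=\gamma+z$ solves (2) with this input exactly when

$$
\dot z=-Sy+g+h,\qquad y=W(e^{\gamma+z}-e^\gamma), \tag{9}
$$

where

$$
\begin{aligned}
g&=-\mathbb 1_{(T,T+\theta]}\big[\Lambda(e^\gamma-\mathbf 1)+Bv+\dot\gamma\big],\\
h&=-\Delta(\psi_t)\big[W^{-1}y+\mathbb 1_{(T,\infty)}e^\gamma\big].
\end{aligned}
$$

The choice of $v_\xi$ and estimate (3) give a constant $G$ such that

$$
P_0g=0,\qquad\int|g|\,dt\le G,\qquad|h|\le Ce^{-\sigma t}\big(|y|+\mathbb 1_{(T,\infty)}\big). \tag{10}
$$

The defect $g$ is not small, so global estimates of the nonlinearity are needed.

Write $y=D(t,z)z$, where $D$ is diagonal with positive entries $w_ie^{\gamma_i}(e^{z_i}-1)/z_i$, extended continuously to $z_i=0$. Each product $z_iy_i$ is nonnegative. If $|z_i|\ge1$, then $z_iy_i\ge w_ie^{-R}(1-e^{-1})|z_i|$. If $|z_i|\ge1/\varepsilon$, then $|y_i|\le\varepsilon z_iy_i$. Hence, for all $z\in\mathbb R^n$ and all $\varepsilon>0$,

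$$
|z|\le C_1(z^\top y+1),\qquad|y|\le\varepsilon z^\top y+C_\varepsilon. \tag{11}
$$

*Step 2: An a priori bound independent of $T$.* Fix $L$ large and $\varepsilon$ small so that $\beta=C_1/L+|S|\varepsilon$ satisfies $\beta(1+2|Q|G)\le1$. Set

$$
Z_0=2\big(C_1+|S|C_\varepsilon L+G+2\big).
$$

For $s\in[0,1]$ and $T\ge T_0+L+\theta$, consider

$$
\dot z=-Sy+s(g+h)\quad\text{with (8) on }[t_0,t_1]=[T_0,2T]. \tag{12}
$$

We show that, if $T_0$ is large, every solution with $Z:=\max|z|\le Z_0+1$ satisfies $Z\le Z_0$.

For such a solution, the entries of $D$ lie between positive constants. By (7), (8) and (10),

$$
|h(t)|\le Ce^{-\sigma t},\qquad|P_0z(t)|\le\int_t^{2T}|h|\le Ce^{-\sigma t}. \tag{13}
$$

We can therefore choose $T_0$, depending only on $R$, so that

$$
\int_{T_0}^{2T}|h|\,dt\le1,\qquad\int_{T_0}^{2T}\big(|P_0z||y|+|Q||z||h|\big)dt\le1 .
$$

Integrating (7) and using the signs of $q$ at the endpoints gives

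$$
\bar E:=\int_{T_0}^{2T}z^\top y\,dt\le1+|Q|GZ. \tag{14}
$$

Let $\mathcal I\subset[T_0,2T]$ be an interval of length $L$ containing a point where $|z|=Z$. By (11) and (14),

$$
\begin{aligned}
Z&\le\frac1L\int_{\mathcal I}|z|\,dt+\int_{\mathcal I}|\dot z|\,dt\\
&\le\beta\bar E+C_1+|S|C_\varepsilon L+G+1\ \le\ \frac Z2+\frac{Z_0}2 .
\end{aligned}
$$

Thus $Z\le Z_0$.

*Step 3: Existence.* For $\hat z\in C([T_0,2T];\mathbb R^n)$, let $\mathcal T\hat z$ be the solution of

$$
\dot z=-SD(t,\hat z)z+g+h(t,\hat z)
$$

that satisfies (8). By Lemma 4 and the compact embedding of $H^1$ into the continuous functions, $\mathcal T$ is compact. Applying the lemma to differences shows that it is continuous.

The Leray–Schauder alternative [18] states that such a map has a fixed point in a closed ball about zero, unless $z=s\mathcal Tz$ for some $z$ on its boundary and some $s\in(0,1)$. Every solution of $z=s\mathcal Tz$ solves (12). Step 2 excludes such solutions on the sphere of radius $Z_0+1$.

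Hence (9) has a solution on $[T_0,2T]$ that satisfies (8), (13), $|z|\le Z_0$ and $\bar E\le C$. Along it, the quantities $z^\top y$, $|z|^2$ and $|y|^2$ are comparable.

*Step 4: The solution enters $\mathcal D$.* If $T\ge2\theta$, then $\eta=z$ on $[3T/2,2T]$. Since $\bar E\le C$, some $t$ in this interval satisfies $|\eta(t)|^2\le C/T$. Also, $\|\psi_t\|_\infty\le MRe^{-\sigma T}$. For large $T$, Lemma 2 gives $(\eta(t),\psi_t)\in\mathcal D$.

*Step 5: The solution starts exponentially close to $\bar\eta$.* For $\tau\in[T_0,T]$, put $E(\tau)=\int_{T_0}^\tau z^\top y\,dt$. On $[T_0,\tau]$ we have $g=0$ and $|h|\le Ce^{-\sigma t}|z|$. Split the integral in (13) at $\tau$ and apply the Cauchy–Schwarz inequality to obtain

$$
|P_0z(t)|\le Ce^{-\sigma t}\sqrt{E(\tau)}+Ce^{-\sigma\tau},\qquad T_0\le t\le\tau .
$$

Integrating (7) over $[T_0,\tau]$ and using $q(z(T_0))\le0$ now gives

$$
E(\tau)\le C|z(\tau)|^2+Ce^{-\sigma T_0}E(\tau)+C\sqrt\tau\,e^{-\sigma\tau}\sqrt{E(\tau)} .
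$$

The constants do not depend on $T_0$. We may thus also require, when choosing $T_0$ in Step 2, that $Ce^{-\sigma T_0}\le1/4$. Young's inequality and $|z(\tau)|^2\le C\dot E(\tau)$ yield

$$
E(\tau)\le C_2\dot E(\tau)+Ce^{-\sigma\tau}.
$$

Multiply by $e^{-\tau/C_2}$ and integrate over $[T/2,T]$, taking $T\ge2T_0+2$. Since $E(T)\le\bar E\le C$,

$$
E(T/2)\le Ce^{-T/(2C_2)}+Ce^{-\sigma T/2}.
$$

On $[T_0,T_0+1]$ we have $|\dot z|\le C|z|$, so $|z(T_0)|^2\le CE(T/2)$. Therefore $|z(T_0)|\le Ce^{-\kappa T}$.

*Step 6: Return to time zero.* The time $T_0$ is now fixed. Solve the ODE in (2) backward from $\bar\eta(T_0)+z(T_0)$, with the input $\bar v$ and the given $\psi$. For large $T$, Gronwall's lemma shows that this solution exists on $[0,T_0]$ and stays within $Ce^{-\kappa T}$ of $\bar\eta$. Let $\tilde\eta_0$ be its initial value. By Step 4, $(\tilde\eta_0,\psi_0)\in\mathcal D$.

**Claim 2: Inclusions.** The inclusion $\mathcal D\subseteq\mathcal P$ is immediate. For $\chi_0\in\mathcal P$, Claim 1 applies with one $R$ and every large $T$, so $\chi_0\in\overline{\mathcal D}$. Thus $\overline{\mathcal D}=\overline{\mathcal P}$, and sustainability does not depend on the target.

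**Claim 3: Exact equality.** If $\chi_0\in\mathcal D$, steer it close to zero and then apply $v=\operatorname{sat}(K\eta)$. By the proof of Lemma 2, both $\eta$ and $v$ tend to zero. This input has the required property.

Conversely, let $\bar\eta$ be bounded, with its input at positive distance from $\partial U$ on $[t_1,t_2]$. Consider the $C^1$ map from small $L^\infty$ perturbations of the input on this interval to $\eta(t_2)$. Its derivative at zero is onto unless there is a nonzero solution of

$$
\dot p_i=e^{\bar\eta_i}\sum_j\big(\Lambda+\Delta(\psi_t)\big)_{ji}\,p_j
$$

with $p_i\equiv0$ on $[t_1,t_2]$ for all $i\in H$.

Since $\psi>-\mathbf 1$, the off-diagonal coefficients are positive on the edges of the graph and zero elsewhere. If $p$ vanishes identically at $i$ and at all its neighbors except $j$, the equation for $p_i$ forces $p_j\equiv0$. Because $H$ is zero forcing, $p\equiv0$.

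The derivative is thus onto, and admissible inputs reach a whole neighborhood of $\bar\eta(t_2)$. The state $(\bar\eta(t_2),\psi_{t_2})$ is sustainable. By Claim 1, this neighborhood contains a point $\tilde\eta$ with $(\tilde\eta,\psi_{t_2})\in\mathcal D$. Hence $\chi_0\in\mathcal D$. $\square$

It remains to describe what happens outside $\overline{\mathcal D}$. If $\Lambda$ is invertible, a constant input $v$ has a coexistence equilibrium exactly when all components of

$$
X(v)=\mathbf 1-\Lambda^{-1}Bv
$$

are positive.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that the network is competitive, that $\Lambda$ is invertible, and that $X(v)$ is positive for all $v\in U_0$. Then there are $\kappa_0,q_0>0$ such that:*

1. *for every $R_0$ there is $R$ such that every solution with $\|\chi_0\|\le R_0$ and an admissible input satisfies either $\sup_t|\eta(t)|\le R$ or*
$$\limsup_{t\to\infty}\frac1t\min_i\eta_i(t)\le-\kappa_0; \tag{15}$$
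2. *$\mathcal P=\overline{\mathcal D}$, and outside this set (15) holds for every admissible input;*
3. *if $\psi_0=0$ and $q(\eta_0)<-q_0$, then $\chi_0\notin\mathcal P$. In particular, an exponentially unstable equilibrium is not globally stabilizable.*

**Proof.** **Claim 1: Dichotomy.** Write the ODE in (2) as

$$
\dot\eta=\Lambda X(v)-\Lambda(t)e^\eta,\qquad\Lambda(t)=\Lambda+\Delta(\psi_t).
$$

Both $\Lambda$ and $\Lambda(t)$ have nonnegative entries, and $\Lambda$ has no zero row. The components of $\Lambda X(v)$ therefore lie in a fixed interval $[r_-,r_+]\subset(0,\infty)$. Thus $\dot\eta_i\le r_+$, and solutions are global and uniformly bounded on bounded time intervals. After a time $t_0$ depending on $R_0$, we have $\Lambda/2\le\Lambda(t)\le2\Lambda$ entrywise. Fix a large number $N$, depending on $R_0$, and distinguish two cases.

*Some $e^{\eta_i}$ reaches $N$.* Let $\tau$ be the first such time, and $i$ a corresponding species. For large $N$ we have $\tau>t_0+1$. We also have $\lambda_{ii}=0$, since otherwise $\dot\eta_i<0$ near $\tau$. Species $i$ therefore has a neighbor.

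On $[\tau-1,\tau]$ we have $e^{\eta_i}\ge Ne^{-r_+}$. Each neighbor $j$ has $\lambda_{ji}>0$ and satisfies

$$
e^{\eta_j(\tau)}\le N\exp\big(r_+-\tfrac12\lambda_{ji}Ne^{-r_+}\big).
$$

For large $N$, it follows that $2\sum_j\lambda_{ij}e^{\eta_j(\tau)}\le r_-/2$. Moreover, each neighbor satisfies $\dot\eta_j\le-1$ as long as $e^{\eta_i}\ge N/2$. During that time $\dot\eta_i\ge r_-/2$, so this situation persists forever. Hence (15) holds for any $\kappa_0\le1$.

*All $e^{\eta_i}$ stay below $N$.* Since $Q=S^{-1}$,

$$
\frac d{dt}q(\eta)=-\eta^\top W\big(e^\eta-X(v)\big)-\eta^\top Q\Delta(\psi_t)e^\eta .
$$

The vectors $X(v)$ form a compact subset of the open positive orthant. The first term is therefore at most $-2c_0|\eta|+C_0$, with $c_0,C_0>0$ depending only on the system. By (3), after a time $t_1$ depending on $R_0$,

$$
\dot q\le-c_0|\eta|+C_0. \tag{16}
$$

Set $q_0=\frac12|Q|(2C_0/c_0)^2$. For $t\ge t_1$, the inequality $|q|>q_0$ implies

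$$
\dot q\le-\frac{c_0}2|\eta|\le-\frac{c_0}2\sqrt{2|q|/|Q|}.
$$

If $q<-q_0$ at some time $t_2\ge t_1$, integration gives $|\eta(t)|\ge c_0(t-t_2)/(2|Q|)$ for $t\ge t_2$. The components of $\eta$ are bounded above, so (15) holds with $\kappa_0=\min\{1,c_0/(2\sqrt n|Q|)\}$.

Otherwise, $-q_0\le q\le\max\{q_0,q(\eta(t_1))\}$ for all $t\ge t_1$. Then (16) bounds $\int_t^{t+1}|\eta|$ uniformly. Since $\dot\eta$ is also uniformly bounded, $|\eta|\le R$ with $R$ depending only on $R_0$.

**Claim 2: Closedness.** Let $\chi_j\in\mathcal P$ converge to $\chi$. By Claim 1, their bounded trajectories share one bound $R$. Along a subsequence, the inputs converge weakly-$*$ to an admissible input and the trajectories converge locally uniformly. The limit is a bounded trajectory from $\chi$. Thus $\mathcal P$ is closed, and Theorem 2 gives $\mathcal P=\overline{\mathcal D}$. Outside this set, only alternative (15) remains.

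**Claim 3: States that cannot be saved.** If $\psi_0=0$, one may take $t_1=0$ above. Both cases then lead to (15) when $q(\eta_0)<-q_0$. Such initial states exist whenever $S$ has a negative eigenvalue. $\square$

Together, the two theorems give a finite-horizon approximation of the region of attraction. Under the hypotheses of Theorem 3, take $R\ge R_0$ as in its first claim. Consider the states with $\|\chi_0\|\le R_0$ that can be held in $|\eta|\le R$ until time $T$. They include every sustainable state in that ball, and for large $T$ they all lie within $Ce^{-\kappa T}$ of $\mathcal D$.

## 5 Examples

**Many unstable modes and one harvested species.** Consider an even number $n$ of mutually competing species on a chain, without intraspecific competition. Harvest only the last species, and let $u^*$ be interior to $U$. The matrix $S$ is tridiagonal with zero diagonal, so it is invertible and its spectrum is symmetric about zero. The equilibrium has $n/2$ exponentially unstable modes.

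The pair $(\Lambda,e_n)$ is controllable and $\{n\}$ is zero forcing. By Theorem 2, feedback (5) stabilizes every state that can be sustained by an input that stays away from saturation on some time interval. Theorem 3 applies as well when $U$ is a sufficiently short interval.

**The closure is needed.** The case $n=2$ with $U=[0,u_{\max}]$ is the model of [1] with a bounded input. Here one can take $q(\eta)=\eta_1\eta_2$, and Theorem 3 applies if $u_{\max}<\zeta_2$.

For $\psi=0$, the equilibrium associated with $u=0$ is $(\eta_1^e,0)$, where $\eta_1^e=\ln(\zeta_2/\lambda_{21})>0$. It belongs to $\mathcal P$. However, the quadrant $\{\eta_1\ge\eta_1^e,\ \eta_2\le0\}$ is forward invariant under every $u\ge0$ and excludes the origin. Hence $\mathcal P\neq\mathcal D$.

**Symmetrizability cannot be dropped.** There are three-species competitive Lotka–Volterra ODEs with a positive equilibrium and an orbitally asymptotically stable periodic orbit $\Gamma$ in the open orthant [19, 20]. Rescale the equilibrium to $\mathbf 1$ and call the interaction matrix $\Lambda$. Take $B=I$ and a positive $u^*$. Choose birth rates with $\zeta=\Lambda\mathbf 1+u^*$ and constant kernels $b_{ij}$ that realize $\Lambda$. Let $U$ be a small cube centered at $u^*$. Assumption 1 then holds.

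Asymptotic stability is robust to small persistent perturbations. For small $U$, every solution that starts near $\Gamma$ with small $\psi_0$ therefore remains near $\Gamma$, whatever the input. These initial states form a nonempty open subset of $\mathcal P$ that is disjoint from $\mathcal D$. Thus $\mathcal P\not\subseteq\overline{\mathcal D}$.

## 6 Conclusion

Consider a symmetrizable age-structured network whose target has an unsaturated input and a stabilizable linearization. Every state from which coexistence can be sustained then lies in the region of attraction of one constrained static feedback, or on its boundary. This holds for any number of species and unstable modes. The feedback uses the full age profiles, requires the solution of a finite-dimensional optimal control problem, and may be discontinuous. Continuous designs and designs based on lumped measurements are not addressed here.
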